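# Almost Global Splay State Stabilization of an Unknown but Bounded Number of All-to-All Pulse Coupled Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** For all-to-all networks of identical pulse coupled oscillators, we determine the sets of network sizes for which one phase response function can make the splay state almost globally asymptotically stable. They are exactly the finite sets. For every $N$, we construct a Lipschitz function that works for all sizes from $2$ to $N$, with locally exponential convergence. The oscillators have no state besides their phase. No function, however irregular, works for infinitely many sizes. The construction is non-monotone and nonsmooth, and both features are necessary for a continuous design with these guarantees when $N\ge3$. Its constants are very large, so the result concerns what the model permits and is not a practical design.

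## I. Introduction

A pulse coupled oscillator emits a pulse when it completes a cycle, and changes its phase through a phase response function when it hears one. A network is in the splay state when its phases are equally spaced on the circle. The oscillators then fire in a round-robin schedule.

Ferrante and Wang [1], building on Pagliari, Hong and Scaglione [2], gave a class of phase response functions that make this state almost globally asymptotically stable for $n$ all-to-all coupled oscillators. These functions act precisely on the last $1/n$ of the cycle, so the designer must know $n$. The designs in [3], [4] also have thresholds tied to $n$. The rules we know that avoid this requirement change either the goal or the model. Linear inhibition equalizes firing intervals without equally spacing the phases [5], [6], while DESYNC stores firing times in additional memory [7].

There is a reason to suspect that $n$ must be known. If some oscillators are deleted from a splay state, the others remain in a periodic, generally uneven, configuration. A related argument shows that self-stabilizing leader election in population protocols requires the exact population size [8]. A function that works for many sizes must make every complete splay state attracting while making the basins of all these incomplete copies negligible. Both behaviors are governed by its values near the same rational phases.

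### Contribution

We show that an upper bound on $n$ suffices in the model of [1], and that it cannot be dispensed with.

Firstly, no phase response function gives almost global asymptotic stability for infinitely many sizes (Theorem 1). For continuous functions, even almost global convergence without stability is impossible for infinitely many sizes. It becomes possible if continuity and stability are both abandoned (Proposition 1).

Secondly, one Lipschitz function gives almost global asymptotic stability and local exponential stability for all sizes $2,\dots,N$ (Theorem 2, the main result). It is locally robust to small frequency perturbations (Proposition 3).

Thirdly, a continuous phase update that works for size $2$ and another size cannot be injective, as the updates in [1] are. If the other size is odd and stability there is exponential, the update cannot be everywhere differentiable (Proposition 2).

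Two general ideas are borrowed: encoding symbols in a real variable on which a piecewise affine map acts [9], and recovering from inconsistent states by a global reset [10].

Section II states the problem, Section III contains the results, and Section IV illustrates the construction.

**Notation.** We write $|x|$ for the maximum norm, $|x|_{\mathcal A}$ for the corresponding distance to a set $\mathcal A$, and $\operatorname{vol}$ for Lebesgue measure. The vector of ones is $\mathbf 1$. We set $L_n=\{1/n,\dots,(n-1)/n\}$.

### A. Preliminaries

We use the Poincaré recurrence theorem: under a measure-preserving map of a cube, almost every point is a limit point of its own orbit. Proposition 1 also uses the existence of a nonempty compact perfect set of reals that is algebraically independent over $\mathbb Q$ [11].

### B. Hybrid systems

Solutions $\phi(t,j)$ are understood as in [12], with $t$ the elapsed time and $j$ the number of jumps. A compact set $\mathcal A$ is:

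- *stable* if solutions starting sufficiently near it stay in any prescribed neighborhood of it;
- *locally attractive* if all maximal solutions from some neighborhood converge to it;
- *almost globally asymptotically stable* if it is stable and locally attractive, and all maximal solutions from almost every initial condition converge to it;
- *locally exponentially stable* if, for some $c>0$ and $\theta\in(0,1)$, solutions from a neighborhood satisfy $|\phi(t,j)|_{\mathcal A}\le c\theta^j|\phi(0,0)|_{\mathcal A}$.

In our model $t\le j+1$, so the last bound is also exponential in $t+j$.

## II. Problem statement

### A. System description

We rescale the model of [1] so that the firing threshold and the frequency equal $1$. Each of $n\ge2$ phases increases at unit speed. An oscillator that reaches $1$, the *emitter*, resets to $0$. Every other oscillator, a *listener*, moves from phase $z$ to
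$$F(z)=z+Q(z),$$
where $Q$ is the phase response function. We work with the update $F:[0,1]\to[0,1]$.

### B. Hybrid modeling and dynamical properties

The system $\mathcal H_n$ flows by $\dot x=\mathbf 1$ on $[0,1]^n$ and jumps by the above rule when $\max_i x_i=1$. If several phases equal $1$, each of them may jump to $0$ or to $F(1)$. Every maximal solution has infinitely many jumps, and solutions are unique until a simultaneous firing occurs. If $F$ is continuous with values in $(0,1)$, the hybrid basic conditions hold and there are no Zeno solutions [1, Proposition 1].

Let $z\in[0,1)^{n-1}$ list the listeners' phases at a pulse, and put $w_i=F(z_i)$. If $w$ has a unique largest entry $w_l>0$, the listeners' phases at the next pulse are
$$T_n(z)=\Phi(w),\qquad \Phi(w)_l=1-w_l,\qquad \Phi(w)_i=1+w_i-w_l\quad(i\ne l).\tag{1}$$
Here the previous emitter takes position $l$ in the list.

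Let $\Omega$ be the set of vectors with distinct entries in $(0,1)$. On $\Omega$, the index $l$ marks the smallest entry of $\Phi(w)$, so (1) can be inverted. Thus $\Phi$ is a bijection of $\Omega$. It is locally affine with determinant $-1$, and hence preserves volume.

A property that holds for almost every $z$ at the first pulse holds for almost every initial condition, by Fubini's theorem.

### C. Splay state stabilization

The splay set $\mathcal A_n$ consists of the vectors whose entries are, in some order,
$$a,\ a+\tfrac1n,\ \dots,\ a+\tfrac{n-1}n,\qquad a\in[0,\tfrac1n].$$
Let $\mathcal Z_n$ be the set of permutations of $(1/n,\dots,(n-1)/n)$. Translating a nearest point of $\mathcal A_n$ along $\mathbf 1$ shows that an interval of flow at most doubles the distance to $\mathcal A_n$, and that
$$\tfrac12|z|_{\mathcal Z_n}\le |(z,1)|_{\mathcal A_n}\le |z|_{\mathcal Z_n}.\tag{2}$$

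We say that $F$ *serves* $n$ if $\mathcal A_n$ is almost globally asymptotically stable for $\mathcal H_n$.

**Problem 1.** Determine the sets $S\subset\{2,3,\dots\}$ for which a single $F$ serves every $n\in S$.

## III. Main Results

### A. Obstructions

**Lemma 1.** *Suppose that $\mathcal A_m$ is stable, or that $F$ is continuous and some maximal solution of $\mathcal H_m$ converges to $\mathcal A_m$. Then $F$ permutes $L_m$.*

*Proof.* The point $(1/m,\dots,(m-1)/m,1)\in\mathcal A_m$ jumps to
$$\xi=\big(F(1/m),\dots,F((m-1)/m),0\big).$$
A stable compact set is forward invariant, so $\xi\in\mathcal A_m$ in the first case. In the second case, the sorted states before jumps converge to $(1/m,\dots,1)$. By continuity, the states after jumps converge to $\xi$ up to order, so again $\xi\in\mathcal A_m$. Since $\xi$ has a zero entry, its other entries form $L_m$. ∎

**Theorem 1.**

*(a) Let $F$ be arbitrary, let $\mathcal A_m$ be stable, and let $2\le n<m$. Then some maximal solution of $\mathcal H_n$ starts within $1/m$ of $\mathcal A_n$ and does not converge to it. Consequently, no $F$ serves infinitely many sizes.*

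*(b) Let $F$ be continuous. Suppose that, for infinitely many $m$, some maximal solution of $\mathcal H_m$ converges to $\mathcal A_m$. Then, for every $n\ge2$, the initial conditions from which a solution converges to $\mathcal A_n$ form a null set.*

*Proof.* (a) By Lemma 1 and (1), $T_n$ permutes the finite set $\Omega\cap L_m^{n-1}$. Put
$$z_i=\frac{\lfloor im/n\rfloor+1}{m}\in\Big(\frac in,\frac in+\frac1m\Big],\qquad 1\le i<n.$$
Since $1/m<1/n$, the vector $z$ belongs to that finite set and not to $\mathcal Z_n$. It is periodic, so by (2) the solution from $(z,1)$ has the stated properties. If $F$ served infinitely many sizes, fixing one of them as $n$ and letting $m\to\infty$ would contradict local attractivity.

(b) For continuous $\varphi$, Lemma 1 gives $\sum_{r\in L_m}\varphi(F(r))=\sum_{r\in L_m}\varphi(r)$ for infinitely many $m$. Dividing by $m$ and passing to the limit yields $\int\varphi\circ F=\int\varphi$. Thus $F$ preserves volume, and so does $T_n$. Almost every $z$ is therefore recurrent, and a recurrent point outside $\mathcal Z_n$ cannot converge to $\mathcal Z_n$. ∎

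The next result shows that continuity is needed in (b). It also introduces the counting procedure used later.

**Proposition 1.** *There is a Borel update $F$ such that, for every $n\ge2$, the solution from almost every initial condition remains in $\mathcal A_n$ after its $(n+1)$-st pulse.*

*Proof.* Use a rational affine map to place a compact perfect algebraically independent set in $(0,1)$. Choose in it an increasing sequence $c_1<c_2<\cdots$ and an uncountable compact set $W$ lying above the sequence. Put $c_0=0$, and take a Borel injection $\psi:[0,1]\to W$. The set $W$ is null because its rational translates are disjoint.

Let $F$ fix the rationals in $(0,1)$, and set
$$F(1+c_i-w)=c_{i+1}\quad(w\in W),\qquad F(1+c_i-c_l)=\frac{i+1}{l+1}\quad(i<l).$$
Elsewhere let $F=\psi$. By independence, the exceptional arguments form disjoint null sets, and none of them equals $1+w'-w$ with $w'<w$ in $W$.

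For almost every initial condition, the first pulse sends the listeners to distinct points of $W$. Inductively, after pulse $j\le n$ the oscillators that have fired occupy $c_0,\dots,c_{j-1}$, and the others occupy distinct points of $W$. Pulse $n+1$ is emitted from $c_{n-1}$ and produces the phases $\{0\}\cup L_n$. The solution then stays in $\mathcal A_n$. ∎

**Proposition 2.** *Let $F$ be continuous and serve both $2$ and some $m\ge3$. Then $F$ is not injective. If, in addition, $m$ is odd and $\mathcal A_m$ is locally exponentially stable, then $F$ fails to be differentiable at some point of $L_m$.*

*Proof.* The map $T_2=1-F$ permutes $L_m$. If $F$ were injective, $T_2\circ T_2$ would be increasing and would fix $L_m$ pointwise. It would preserve $(0,1/m)$, so no orbit from this interval could converge to $1/2$.

Now let $m$ be odd, and suppose that $F$ is differentiable on $L_m$. Since $1/2\notin L_m$, no cycle of $T_2$ in $L_m$ can attract an interval. Each such cycle therefore has multiplier of modulus at least $1$, whence
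$$J:=\prod_{r\in L_m}|F'(r)|\ge1 .$$
The map $T_m$ permutes $\mathcal Z_m$, and $|\det DT_m^j|=J^j$ there by (1). Exponential stability and (2) give $\|DT_m^j\|\le2c\theta^j$ at the same points, a contradiction. ∎

### B. Design of the phase response function

Fix $N\ge3$. The counting procedure of Proposition 1 will take the network close to the splay state. Near an uneven rational configuration, two consecutive oscillators will amplify a small delay until it triggers a new count. The amplification is arranged so that no solution near a complete splay state can sustain it.

**Constants.** Let $R=L_2\cup\dots\cup L_N$, and let $\kappa(r)\ge1$ be the rank of $r\in R$ in increasing order. Define the integers
$$A_r=N^{2\kappa(r)},\qquad B_r=A_{1-r}/N,\qquad M=N\max_r A_r .$$
Then $B_r$ decreases with $r$, $B_r\ge N$, and
$$A_s\le B_r/N\quad\text{whenever } s<1-r.\tag{3}$$
Let $p$ be the cardinality of $R\times R^N$. Fix a bijection $\nu:R\times R^N\to\{0,\dots,p-1\}$ and put $\lambda=8^{-p}$.

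Set $c_0=0$. Choose $1-1/N<c_1<\dots<c_N<1$ so that $1,c_1,\dots,c_N$ are linearly independent over $\mathbb Q$. Write $q=c_N$ and $\Sigma=R\cup\{c_0,\dots,c_N\}$. Choose $k_0\ge1$ so large that, with $\delta=\lambda^{k_0}$, distinct points of
$$\Sigma\cup\{1+a-b:\ a,b\in\Sigma,\ a\le b\}$$
are more than $10\delta$ apart.

**Symbols.** Each symbol has a *nominal value* and a *size*.

- The *counter* $c_i$, $1\le i\le N$, has nominal value $c_i$ and size $\delta$. The last counter $q$ means "waiting to be counted".
- A *slot symbol* is a triple $\sigma=(r,h,k)$ with nominal value $r\in R$, *history* $h\in R^N$, and integer *depth* $k\ge k_0$. Its size is $\ell_\sigma=8^{-\nu(r,h)}\lambda^k\in[8\lambda^{k+1},\lambda^k]$.

The sizes of slot symbols run through $\delta,\delta/8,\delta/64,\dots$, each occurring once. Greater depth implies smaller size.

The *interval* of a symbol with nominal value $a$ and size $\ell$ is $[a-2\ell,a-\ell]$. These intervals are pairwise disjoint and lie in $(0,1)$. An oscillator *holds* a symbol if its phase just after a pulse lies in the symbol's interval. The emitter is then said to hold $c_0$, with nominal value $0$, size $0$ and depth $\infty$. A state just after a pulse is *coded* if every oscillator holds a symbol.

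**Cells.** Cover $[0,1]\setminus R$ by the following closed intervals, called cells, each labeled by a symbol. Their interiors are disjoint. Here $h^\circ\in R^N$ is arbitrary, and $k_1\ge k_0$ is chosen after Lemma 3.

**(C1)** For $0\le i<l\le N$, take the interval of radius $4\delta$ about $1+c_i-c_l$. Its label is $c_{i+1}$ if $l=N$, and $\big(\frac{i+1}{l+1},h^\circ,k_1\big)$ otherwise.

**(C2)** For $s\in R$, a slot symbol $\sigma=(r,h,k)$ and a sign $\pm$, take $s\pm[\ell_\sigma/2,4\ell_\sigma]$. For fixed $s$, these cells tile $[s-4\delta,s+4\delta]\setminus\{s\}$. Put $g=1-r$ for the sign $+$ and $g=s-r$ for the sign $-$, replacing $g$ by $1/2$ if $g\notin R$. Let
$$h'=(g,h_1,\dots,h_{N-1}).$$
The label is $(s,h',k+\Delta)$ if $k+\Delta\ge k_0$, and $q$ otherwise, with $\Delta$ defined below.

**(C3)** The closures of the finitely many remaining intervals have label $q$.

To define $\Delta$, look for integers $1\le i<m\le N$ such that
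$$h'_1+\dots+h'_i=s,\qquad h'_1+\dots+h'_m=1.$$
If there are none, put $\Delta=M$. Otherwise they are unique. Call $l\in\{1,\dots,m\}$ *marked* if
$$h'_l=\min(h'_1,\dots,h'_m)<h'_{l+1},$$
with indices read cyclically in $\{1,\dots,m\}$. Set
$$\Delta=\begin{cases}
-B_s&\text{if } i=1,\ i\text{ is marked, and the sign is }+,\\
A_s&\text{if } i\ge2\text{ and } i\text{ is marked},\\
2&\text{if } i=m-1,\ m\text{ is marked, and the sign is }+,\\
M&\text{otherwise.}
\end{cases}\tag{4}$$
Consecutive indices cannot both be marked, so the cases are exclusive. The first case forces $s<1/m\le1/2$. Neither $h'$ nor $\Delta$ depends on $k$.

**The function.** Let $0<\eta<\delta$, to be fixed in Lemma 5. The leftmost fraction $\eta$ of a cell is its *ramp*, and the closure of the rest is its *body*. The cell containing $0$ is all body.

Let $F$ map each body affinely and increasingly onto the interval of its label. On each ramp, interpolate affinely between the adjacent bodies. Finally, put $F(s)=s$ for $s\in R$.

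### C. Nominal behavior

Throughout this subsection, $2\le n\le N$. Write
$$f_s(e)=s-F(s+e),\qquad \rho=\lambda^{k_0+1+\max_r B_r}.$$

**Lemma 2.** *The function $F$ is Lipschitz, with values in $(0,1)$. For $s\in R$ and $|e|\le\rho$, we have $f_s(\lambda e)=\lambda f_s(e)$ and*
$$0\le f_s(e)\le\begin{cases}
\lambda^{-B_s-1}|e|&\text{always},\\
\lambda^{A_s-1}|e|&\text{if } e\le0,\\
\lambda |e|&\text{if } e\ge0\text{ and } s\ge1/2.
\end{cases}\tag{5}$$

*Proof.* Every cell meeting $[s-\rho,s+\rho]$, and each neighbor of such a cell, is of type (C2) with $\ell_\sigma\le8\rho$. Hence $k\ge k_0+\max_rB_r$, and its label is a slot symbol. Increasing $k$ by one contracts both the cell and the interval of its label towards $s$ by the factor $\lambda$. This proves the scaling identity.

On the body of such a cell, $|e|\ge4\lambda^{k+1}$, and so
$$0<f_s(e)\le2\lambda^{k+\Delta}\le\lambda^{\Delta-1}|e|.$$
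By (4), $\Delta$ is at least $-B_s$, $A_s$ and $2$, respectively, in the three cases of (5). The bounds are linear on each side of $s$, so they extend to the ramps.

Thus $F$ is continuous also on $R$. By scaling, it has only finitely many slopes and is Lipschitz. It takes values in $(0,1)$ because all symbol intervals lie there. ∎

The next lemma uses only (5). It therefore covers all nearby solutions, including those that meet ramps or carry false histories.

Put $B=B_{1/n}$ and $\mu=\lambda^{B+2}$. For a state just after a pulse with phases $0$ and $i/n-y_i$, where $y_i\ge0$ for $1\le i<n$, define
$$V(y)=\max\{y_{n-1},\ \mu y_1,\ \mu^2y_2,\ \dots,\ \mu^{n-2}y_{n-2}\}.$$
Let $\mathcal T_n$ be the set of such states with $V(y)\le\mu^n\rho$.

**Lemma 3.** *From $\mathcal T_n$, the next pulse leads to a state in $\mathcal T_n$ with $V(y^+)\le\lambda V(y)$. The set $\mathcal A_n$ is locally exponentially stable.*

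*Proof.* In $\mathcal T_n$ we have $y_i\le\mu^2\rho$ for all $i$. With $y_0=0$, equation (1) gives
$$y_i^+=f_{i/n}(y_{n-1}-y_{i-1})\ge0.$$
For $i\le n-2$, the first bound in (5) and $B_{i/n}\le B$ yield
$$\mu^iy_i^+\le\lambda\mu^{i-1}\max(y_{n-1},y_{i-1})\le\lambda V(y).$$
Since $A_{1-1/n}=NB$, the other two bounds yield
$$y_{n-1}^+\le\max\big(\lambda y_{n-1},\ \lambda^{NB-1}y_{n-2}\big)\le\lambda V(y).$$
The last step uses $y_{n-2}\le\mu^{-(n-2)}V(y)$ and
$$NB-1-(n-2)(B+2)\ge2B-2N+3\ge3.$$

A solution starting at a small distance $\varepsilon$ from $\mathcal A_n$ has $0\le y_i\le4\lambda^{-B-1}\varepsilon$ after its first pulse, by (2) and (5). It is then in $\mathcal T_n$. As $V$ is equivalent to $\max_i y_i$ and each flow interval at most doubles the distance, exponential stability follows. ∎

The sets $\mathcal T_n$ do not depend on $k_1$ or $\eta$. We now fix $k_1$ so that $2\lambda^{k_1}\le\mu^n\rho$ for every $n\le N$.

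**Lemma 4.** *Consider a coded state whose next pulse has a single emitter. The emitter's nominal value $b$ is the largest one held. At that pulse, a listener with nominal value $a$ lies in the body of the following cell, where $\zeta=1+a-b$.*

1. *If $a=c_i$ and $b=c_l$ with $i<l$, it is the cell (C1) centered at $\zeta$.*
2. *If $\zeta\in R$, it is the cell (C2) with $s=\zeta$, where $\sigma$ is the larger in size of the two oscillators' symbols. The sign is $+$ exactly when $\sigma$ is the emitter's symbol. For either sign, $g=1-b$.*
3. *Otherwise it is a cell (C3).*

*In particular, the next state is coded.*

*Proof.* Write the two phases as $a-y$ and $b-v$, with $y,v\in[0,2\delta]$. The spacing of $\Sigma$ gives the claim about $b$. The listener hears the pulse at $\zeta+v-y$, within $2\delta$ of $\zeta$. By independence, $\zeta$ is the center of a cell (C1) only in case 1. The choice of $\delta$ and the inequality $\eta<\delta$ now settle cases 1 and 3.

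In case 2, independence gives $b\in R$, $a\in R\cup\{0\}$ and $a\ne b$. The symbols are different, so the smaller size is at most $\ell_\sigma/8$. Thus
$$\tfrac34\ell_\sigma\le|v-y|\le2\ell_\sigma,$$
and $v-y>0$ exactly when $\sigma$ belongs to the emitter. This range lies in the body because $\eta<1/14$. Finally, $g=1-b$ for the sign $+$, and $g=\zeta-a=1-b$ for the sign $-$. ∎

**Lemma 5.** *For sufficiently small $\eta$ and every $n\le N$, the solution from almost every initial condition has no simultaneous firings and reaches a coded state.*

*Proof.* Let $U$ be the union of the ramps. We claim that some $K\ge1$, independent of $\eta$, satisfies
$$\operatorname{vol}(F^{-1}E)\le K\operatorname{vol}(E),\qquad \operatorname{vol}(U\cap F^{-1}E)\le\eta K\operatorname{vol}(E)\tag{6}$$
for every Borel set $E$.

Let $J$ be the body or ramp of a cell $I$. Its image does not depend on $\eta$ and has positive length. For a ramp, this holds because it joins a right endpoint of a symbol interval to a left endpoint of one, and such endpoints never coincide. Hence
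$$\operatorname{vol}(J\cap F^{-1}E)=\frac{\operatorname{vol}J}{\operatorname{vol}F(J)}\operatorname{vol}(E\cap F(J)).$$
By scaling, $\operatorname{vol}I/\operatorname{vol}F(J)$ takes finitely many values. With finitely many exceptions, the images $F(J)$ fall into finitely many sequences $s-\lambda^j[\alpha,\beta]$, $j\ge0$, with $0<\alpha<\beta$. Each sequence has bounded overlap. Summing over $J$, and using $\operatorname{vol}J=\eta\operatorname{vol}I$ for ramps, proves (6).

Since $\Phi$ preserves volume, (6) shows that $T_n$ is defined almost everywhere and that preimages of null sets are null. Thus almost every solution has no simultaneous firings.

Let $E_j$ be the set of $z$ such that each of $z,T_nz,\dots,T_n^{j-1}z$ has an entry in $U$. Apply (6) in each coordinate, and sum over the choice of an entry of $z$ in $U$. This gives
$$\operatorname{vol}(E_{j+1})\le(n-1)\,\eta K^{n-1}\operatorname{vol}(E_j).$$
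Fix $\eta<\delta$ with $N\eta K^N<1$. Then $\bigcap_jE_j$ is null. So almost every solution has a pulse at which all listeners avoid both $U$ and the finite set $R$. They all lie in bodies, and the resulting state is coded. ∎

**Lemma 6.** *A maximal solution that has no simultaneous firings and reaches a coded state enters $\mathcal T_n$.*

*Proof.* All later states are coded, by Lemma 4. Call a coded state *clean* if no oscillator holds any of $c_1,\dots,c_{N-1}$.

*Step 1: a clean state is reached.* The labels show that a pulse produces a clean state unless its emitter held $q$. A pulse from $q$ advances each counter $c_i$, $0\le i<N$, to $c_{i+1}$, and gives $q$ to all other listeners. After $j\le n$ consecutive pulses from $q$, their emitters are therefore distinct and hold $c_{j-1},\dots,c_0$. Since $n\le N$, none of these symbols is $q$. Hence at most $n$ such pulses can occur in a row.

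*Step 2: a clean state containing $q$ leads to $\mathcal T_n$.* After the next pulse, the symbols are $c_1$, $c_0$ and $n-2$ copies of $q$. After $n-2$ further pulses they are $c_{n-1},\dots,c_0$. By (C1), the following pulse gives the listeners the nominal values $1/n,\dots,(n-1)/n$ at depth $k_1$. This state is in $\mathcal T_n$.

A clean state without $q$ is followed by a clean state. It remains to treat solutions that, from some pulse on, contain only slot symbols and $c_0$. From then on, every listener is in case 2 of Lemma 4.

*Step 3: the histories become correct.* The nominal values are distinct. Otherwise two oscillators would share a nominal value until one of them fired, and the other would then have $\zeta=1$ and receive $q$.

Let $1-g_j$ and $u_j$ be the nominal value and depth of the symbol held by the emitter of pulse $j$ before it fires. This pulse adds $g_j$ modulo $1$ to every nominal value. Hence the oscillators fire cyclically, the sequence $(g_j)$ has period $n$, and any $n$ consecutive terms sum to $1$.

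At pulse $j$, each listener obtains its history by prepending $g_j$ to a history held after pulse $j-1$. After $N$ pulses, therefore, every new history is
$$h'=(g_j,g_{j-1},\dots,g_{j-N+1}).$$
We consider only later pulses. In (4) we then have $m=n$, and the listener with index $i$ is the emitter of pulse $j-i$. Its depth changes by
$$k\longmapsto\min(k,u_j)+\Delta,\tag{7}$$
and the sign is $+$ whenever $k>u_j$.

If $(g_j)$ is constant, the nominal values are $\{0\}\cup L_n$ and no index is marked. The least depth increases by at least $M$ at each pulse, so the solution enters $\mathcal T_n$.

*Step 4: unequal gaps cannot persist.* Suppose that $(g_j)$ is not constant, and let $\gamma<1/2$ be its minimum. Choose a large $j$ with $g_j>g_{j+1}=\gamma$. Call the emitters of pulses $j$ and $j+1$ the *leader* and the *follower*.

Whenever these two oscillators listen, the leader's index is marked and the follower's is not. When the leader fires, the index $m=n$ is marked. Moreover, the leader listens only at nominal phases $s\le1-g_j<1-\gamma$.

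We first show that, after pulse $j-1$, the follower's depth exceeds the leader's depth $u_j$. For $n=2$ the follower holds $c_0$, so this is immediate. For $n\ge3$, both listen to pulses $j-n+2,\dots,j-1$. Let $u^*$ be the least emitter depth among these pulses.

During them the leader has index at least $2$, so it uses $\Delta=A_s$. By (7),
$$u_j\le u^*+(n-2)\max_sA_s<u^*+M.$$
The follower starts these pulses at depth $\infty$. Its indices are $1,\dots,n-2$, so it always uses $\Delta=M$. It therefore ends at depth at least $u^*+M$, as claimed.

Now follow one round.

- At pulse $j$, the follower has index $n-1$ and sign $+$. It receives depth $u_j+2$.
- At pulse $j+1$, the follower fires. The leader has index $1$, sign $+$ and $s=\gamma$. It receives depth $u_j+2-B_\gamma$.
- Each of the next $n-2$ pulses increases the leader's depth by at most $B_\gamma/N$, by (3) and (7).

Consequently,
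$$u_{j+n}\le u_j+2-B_\gamma+(n-2)\frac{B_\gamma}N\le u_j+2-\frac{2B_\gamma}N<u_j,$$
because $B_\gamma/N\ge A_{1/2}>1$ by (3). The same argument applies at $j+n,j+2n,\dots$. This contradicts the fact that depths are integers bounded below by $k_0$. ∎

We can now solve Problem 1.

**Theorem 2.** *For every $N\ge2$ there is a Lipschitz update $F:[0,1]\to(0,1)$ such that, for all $n\in\{2,\dots,N\}$, the set $\mathcal A_n$ is almost globally asymptotically stable and locally exponentially stable for $\mathcal H_n$. Hence one update can serve every size in $S\subset\{2,3,\dots\}$ if and only if $S$ is finite.*

*Proof.* We may assume $N\ge3$ and take the function constructed above. Lemma 2 gives its regularity, and Lemma 3 gives local exponential stability. By Lemmas 5 and 6, the maximal solution from almost every initial condition is unique and enters $\mathcal T_n$. It then converges to $\mathcal A_n$ by Lemma 3. The necessity of finiteness is Theorem 1(a). ∎

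**Remark 1.** The design in [1] converges whenever the initial phases are distinct on the circle. Our exceptional null set is larger, and this is unavoidable. If $F$ serves $n$ and $m>n$, the nonconvergent solution in Theorem 1(a) has distinct phases. That theorem also shows that, for any update serving $2,\dots,N$, the radius of guaranteed convergence around $\mathcal A_n$ is at most $1/N$ for every $n<N$.

### D. Robustness analysis

As in [1], replace the flow by $\dot x=\mathbf 1+d(t)$, where $d$ is measurable and $|d(t)|\le\bar d$.

**Proposition 3.** *For the constructed update and $2\le n\le N$, there are $c,\varepsilon>0$ such that every perturbed solution with $\bar d\le\varepsilon$ and $|\phi(0,0)|_{\mathcal A_n}\le\varepsilon$ satisfies, on its whole domain,*
$$|\phi(t,j)|_{\mathcal A_n}\le c\big(\lambda^j|\phi(0,0)|_{\mathcal A_n}+\bar d\big).$$

*Proof.* Let $\Lambda$ be a Lipschitz constant of $F$. For $\bar d\le1/2$, flow intervals last at most $2$. The perturbation then changes each phase difference by at most $4\bar d$ between pulses.

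For small $\varepsilon$, the first pulse therefore leads to $\mathcal T_n$, with $V$ bounded by a constant times $|\phi(0,0)|_{\mathcal A_n}+\bar d$. From $\mathcal T_n$ the firing order is unchanged, and the arguments of $f_{i/n}$ remain in $[-\rho,\rho]$. Thus $y^+\ge0$ and, by Lemma 3,
$$V(y^+)\le\lambda V(y)+4\Lambda\bar d .$$
If $8\Lambda\bar d\le\mu^n\rho$, the new state is again in $\mathcal T_n$. Iterating gives the bound just after pulses. During flows, the distance to $\mathcal A_n$ is at most $2\max_iy_i+4\bar d$. ∎

## IV. Example

The local mechanism can be seen with small constants. Near $1/3$ and $2/3$, take
$$f_{1/3}(e)=4|e|,\qquad f_{2/3}(e)=\begin{cases}e/2,&e\ge0,\\ |e|/16,&e<0.\end{cases}$$
With three oscillators, $y_1^+=4y_2$ and $y_2^+\le\max(y_2/2,\,y_1/16)$. So $\max(y_2,\,y_1/8)$ is at least halved by each pulse.

With two oscillators at phases $0$ and $2/3-y$, where $y>0$ is small, one pulse produces $0$ and $1/3-4y$. The next produces $0$ and $2/3-2y$. The same response thus stabilizes the complete splay state and doubles the error of the incomplete one in every round. The proof of Proposition 2 shows that a differentiable response cannot do both.

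For the full construction with $N=4$, we have $R=\{\frac14,\frac13,\frac12,\frac23,\frac34\}$, $A_{1/2}=4096$ and $B_{1/4}=262144$. Removing one of four evenly spaced oscillators leaves the gaps $\frac12,\frac14,\frac14$. The leader is the oscillator that fires after the long gap. Along a coded solution with correct histories, its depth eventually falls by at least
$$262144-4096-2=258046$$
per round, until a symbol $q$ appears. Three further pulses then count the remaining oscillators and place them in $\mathcal T_3$.

## V. Conclusion

In the all-to-all model of Ferrante and Wang, almost global splay state stabilization requires only an upper bound on the number of oscillators, and some bound is necessary. The construction needs extremely fine phase resolution: already for $N=4$ it uses $\lambda=8^{-3125}$. We have not determined the smallest possible Lipschitz constant as a function of $N$. Nor have we determined which sets of sizes not containing $2$ can be served by a monotone update.
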